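# On the Cost of General Position in Analysis Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cosparse model is usually studied for analysis operators $\Omega\in\mathbb R^{p\times n}$ whose rows are in general position. A signal with $n-k$ vanishing analysis coefficients then has only $k$ degrees of freedom, but it has $p-n+k$ non-zero coefficients. We ask whether any redundant operator of this kind, however its rows and columns are scaled, lets $\ell_1$-analysis minimization benefit from the small value of $k$. If all signals must be recovered, the answer is no. For every such operator, every measurement matrix and every $k\ge2$, exact recovery needs at least $c\min\{n,p-n\}/\ln n$ measurements. The logarithm can be dropped when $p\le(2-\epsilon)n$ or $p\ge n^{1+\epsilon}$, and no measurement at all can be saved when $p\ge n^2$. For a random cosupport, the answer depends on the redundancy. When $p\le(2-\epsilon)n$, the statistical dimension is at least of order $p-n$ on all but exponentially few cosupports. For large $p/n$, we construct operators for which $4n\sqrt{n/p}$ Gaussian measurements recover almost all maximally cosparse signals.

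**Index Terms:** $\ell_1$-analysis, general position, statistical dimension, zonotopes.

## I. Introduction

We study the recovery of $x\in\mathbb R^n$ from $m$ linear measurements by the program

$$
\mathsf P_f:\qquad \min_{z\in\mathbb R^n} f(z):=\|\Omega z\|_1\quad\text{s.t.}\quad Az=Ax, \tag{1}
$$

where $A\in\mathbb R^{m\times n}$ and $\Omega\in\mathbb R^{p\times n}$ with $p>n$. We say that $A$ *recovers* $x$ if $x$ is the unique solution of (1). The operator $\Omega$ is in *general position* if any $n$ of its rows are linearly independent. This is a standard assumption of the cosparse model [2], and it holds almost surely for the usual random frames.

Let $\Sigma_k$ be the set of signals with at least $n-k$ vanishing analysis coefficients. In general position, $\Sigma_k$ is a finite union of $k$-dimensional subspaces, so $2k$ generic measurements determine its elements [2]. On the other hand, every non-zero signal has at least $p-n+1$ non-zero coefficients. Guarantees based on sparsity, such as [5], therefore promise no compression once $p-n$ is comparable to $n$.

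This alone does not show that (1) fails, since sparsity can be a poor predictor of its performance [6]. Three questions remain.

1. Is there an operator in general position for which (1) recovers all of $\Sigma_k$ from far fewer than $\min\{n,p-n\}$ measurements?
2. Does the answer change if recovery is required only for most cosupports?
3. How small can the statistical dimension be for such an operator?

### A. Motivation

These questions are suggested by the work of Daei, Haddadi, Amini and Lotz [1]. They point out how common the general position assumption is. They also show that row weights and small singular values can make $f(x)/\|x\|_2$ arbitrarily small for a tall operator. The same operations defeat the standard lower bound on the number of measurements (Result 2 below).

Table I lists tall operators from their experiments. The random ones have at most ten extra rows. The only highly redundant one is far from general position, because its sparsity $s$ is below $p-n$. It is natural to ask whether a suitable scaling could give high redundancy, general position and an early phase transition together.

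**Table I.** Tall operators from [1, Table III].

| Operator | $p$ | $n$ | $p-n$ | $s$ |
|---|---|---|---|---|
| Random 1 | 1000 | 999 | 1 | 2 |
| Random 1 | 2000 | 1990 | 10 | 11 |
| Random 2 | 1000 | 995 | 5 | 6 |
| Wavelet | 2048 | 1024 | 1024 | 600 |

### B. Contributions

1. *A lower bound for all operators and all measurements.* For every operator in general position and every $k\ge2$, the least number of measurements that recovers $\Sigma_k$ is $\min\{n,p-n+k\}$ up to logarithmic factors (Theorem 1). We assume nothing about frame bounds or row norms, and $A$ may be designed for $\Omega$.

2. *A lower bound for almost all cosupports.* If $p\le(2-\epsilon)n$, order $p-n$ measurements are needed to recover even one signal on a non-negligible fraction of the cosupports (Theorem 2). This gives a lower bound on the statistical dimension.

3. *A reversal at high redundancy.* The second statement is false for large $p/n$. We construct operators for which almost all maximally cosparse signals are recovered from an arbitrarily small proportion $m/n$ of Gaussian measurements (Theorem 3).

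### C. Notation

Throughout, $\Omega$ is in general position, its rows are $\omega_1,\dots,\omega_p$, and

$$r:=p-n\ge1 .$$

The support of $\Omega x$ is $S$, and its complement $\overline S$ is the cosupport of $x$. A *ray* is a signal whose cosupport has exactly $n-1$ elements. Each $J\subset[p]$ of size $n-1$ is the cosupport of a ray $x_J$, unique up to a non-zero factor.

We write $w_J$ for the restriction of a vector to $J$ and $\mathbb B^\ell$ for the Euclidean unit ball. The entropy function is $H(t)=-t\ln t-(1-t)\ln(1-t)$. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

### D. Outline

Section II collects the geometric tools, and Section III reviews earlier bounds. Section IV states the results, and Section V lists what remains open. The proofs are in the appendices.

## II. Convex Geometry

### A. Optimality Condition

For $w\in\mathbb R^p$, put

$$
\Gamma_x(w):=\langle \operatorname{sgn}(\Omega x),w\rangle+\|w_{\overline S}\|_1 . \tag{2}
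$$

The derivative of $f$ at $x$ in the direction $h$ is $\Gamma_x(\Omega h)$. Since $f$ is polyhedral, $A$ recovers $x$ if and only if

$$
\Gamma_x(\Omega h)>0\qquad\text{for all } h\in\operatorname{null}(A)\setminus\{0\}. \tag{3}
$$

In that case, duality gives $u\in\mathbb R^p$ with

$$
u_S=\operatorname{sgn}(\Omega x)_S,\qquad \|u_{\overline S}\|_\infty<1,\qquad \Omega^Tu\in\operatorname{range}(A^T); \tag{4}
$$

see [11, Ch. 4].

Shrinking $\operatorname{null}(A)$ preserves (3), so for $m\le n$ we may assume that $A$ has rank $m$. If a recovered signal has $|\overline S|=n-k$, then $m\ge k$. Indeed, $\Gamma_x(\Omega h)$ is linear in $h$ on the $k$-dimensional space $\operatorname{null}(\Omega_{\overline S})$, so this space meets $\operatorname{null}(A)$ only at the origin.

### B. Statistical Dimension

For a standard Gaussian vector $g$, the statistical dimension of the descent cone of $f$ at $x$ is

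$$\delta(x):=\mathbb E\operatorname{dist}^2\big(g,\operatorname{cone}\partial f(x)\big).$$

We use two facts about a matrix $A$ with independent standard Gaussian entries.

- If $m\ge\delta(x)+1$, then $A$ recovers $x$ with probability at least $1-\exp\big(-\tfrac12(\sqrt{m-1}-\sqrt{\delta(x)})^2\big)$ [4, Cor. 3.3].
- If $m\le\delta(x)-\sqrt{8n\ln(4/\eta)}$, then $A$ recovers $x$ with probability at most $\eta$ [3, Thm. II].

### C. Volumes

The set $Z=\sum_j[-\omega_j,\omega_j]$ is a zonotope. Its facets are the sets $\partial f(\pm x_J)$ with $|J|=n-1$, and these are translates of $\sum_{j\in J}[-\omega_j,\omega_j]$. For $v_j\in\mathbb R^\ell$,

$$
\operatorname{vol}_\ell\Big(\sum_j[-v_j,v_j]\Big)=2^\ell\sum_{|I|=\ell}|\det(v_j)_{j\in I}|. \tag{5}
$$

Let $M:\mathbb R^n\to\mathbb R^{n-m}$ be surjective with kernel $\mathcal R$. Normalize the volume on $\mathcal R$ so that Fubini's theorem holds along the fibers of $M$. For a centrally symmetric convex body $K$, Brunn's theorem says that the largest fiber is $K\cap\mathcal R$. The Rogers–Shephard inequality [13] states that

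$$
\operatorname{vol}_m(K\cap\mathcal R)\,\operatorname{vol}_{n-m}(MK)\le\binom nm\operatorname{vol}_n(K). \tag{6}
$$

### D. Face Numbers

Consider a simplicial complex of dimension $d-1$ that has $F_i$ faces with $i$ vertices. Its $h$-vector is defined by

$$\sum_i h_it^i=\sum_{i\le d}F_i\,t^i(1-t)^{d-i}.$$

For the boundary of a simplicial $d$-polytope, $h_i=h_{d-i}$ [14, Ch. 8]. Such boundaries and their skeleta are Cohen–Macaulay. If $\Delta\subset\Delta'$ are Cohen–Macaulay complexes of the same dimension, then $h_i(\Delta)\le h_i(\Delta')$ for all $i$, by Stanley's monotonicity theorem [15].

## III. Related Works

**Result 1** (see [11]). Let $s=r+k$. If $\Phi$ has the null space property of order $s$, then $A=\Phi\Omega$ recovers $\Sigma_k$. Hence $\min\{n,Cs\ln(ep/s)\}$ measurements always suffice.

**Result 2** (Mu, Huang, Wright and Goldfarb [8]; see also [9, Sec. 2.3]). If $\Lambda$ is the Euclidean Lipschitz constant of $f$, then

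$$
\delta(x)\ge \frac{n\,f(x)^2}{\Lambda^2\|x\|_2^2}-2 .
$$

**Result 3** (Rörig, Witte and Ziegler [10]). For fixed $n$, there are zonotopes with $p$ generators that have a planar central section with order $p^{n-1}$ edges.

### A. Explanations

The closest earlier work is by Giryes, Plan and Vershynin [7]. For Gaussian $\Omega$ and for two-dimensional differences, they show that no algorithm recovers cosparse signals *stably* from a number of measurements proportional to $k$. Their experiments indicate that (1) also fails without noise. Their theorems concern those two operators, and the noise is essential to them.

Result 2 concerns exact recovery, but it requires Gaussian measurements and depends on the conditioning of $\Omega$. Multiplying one column of a generic $\Omega$ by a small number makes it vacuous for all rays at once.

Result 3 shows that badly scaled operators can behave differently. A section of $Z$ by $\operatorname{range}(A^T)$ meets a facet exactly when the corresponding ray solves (1). Thus two measurements can work for a fraction of the rays that stays positive as $p\to\infty$, although this fraction depends on $n$.

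To our knowledge, no lower bound growing with $p-n$ was known to hold for all operators in general position.

## IV. Main Results

### A. Recovery of All Signals

**Theorem 1.** Let $2\le k\le n$ and $q=\min\{n,r\}$. If $A\in\mathbb R^{m\times n}$ recovers every $x\in\Sigma_k$, then

$$
m\ \ge\ c\,q\,\min\left\{1,\ \frac{\ln(2+r/n)}{\ln(2+q/k)}\right\} \tag{7}
$$

and

$$
m\ \ge\ \min\left\{n,\ \sqrt{(k-1)(r+1)}\right\}. \tag{8}
$$

Proof. See Appendices A and B.

**Remark 1.** Together with $m\ge k$ and Result 1, the bound (7) determines the optimal number of measurements up to logarithmic factors, for every operator in general position. If $p\ge n^2$, then (8) gives $m\ge n$ already for $k=2$. Four generic measurements determine these signals, yet (1) cannot recover them all from $n-1$.

For equal-norm tight frames, a stronger bound holds at large redundancy, and it includes $k=1$.

**Proposition 1.** Suppose that $\Omega^T\Omega=I$ and that all rows have the same norm. If $A$ recovers every ray, then

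$$m\ge n\Big(1-\frac{6}{\ln(p/n)}\Big).$$

Proof. See Appendix B.

### B. Typical Signals at Redundancy Below Two

Let $\rho_k(A)$ be the fraction of the $(n-k)$-subsets of $[p]$ that are the cosupport of at least one signal recovered by $A$.

**Theorem 2.** Let $1\le k\le m<n$, $s=r+k$ and $d=r+m$. For every $A\in\mathbb R^{m\times n}$,

$$
\rho_k(A)\le\binom ds\binom ps^{-1}2^d\exp\Big(\frac p2H(d/p)\Big). \tag{9}
$$

Moreover, for each $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that the following statements hold whenever $p\le(2-\epsilon)n$ and $1\le k\le n$.

1. Every $A$ with at most $c_\epsilon r$ rows satisfies $\rho_k(A)\le e^{-c_\epsilon r}$.
2. For all but a fraction $2e^{-c_\epsilon r}$ of the $(n-k)$-sets $J$, every signal with cosupport $J$ satisfies $\delta(x)\ge c_\epsilon r$.

Proof. See Appendix C.

**Table II.** The least number of measurements that recovers $\Sigma_2$, for any operator in general position.

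| Range | Lower bound | Upper bound |
|---|---|---|
| $n<p\le(2-\epsilon)n$ | $c_\epsilon r$ | $Cr\ln(ep/r)$ |
| $3n/2\le p\le n^2$ | $cn\ln(p/n)/\ln n$ | $n$ |
| $p\ge n^2$ | $n$ | $n$ |

### C. Typical Signals at High Redundancy

Some restriction on $p/n$ is necessary in Theorem 2.

**Theorem 3.** Let $L\ge5$ and $n\ge L^3$ be integers, and let $p=L^2n$. There exist an operator $\Omega$ in general position, an integer $m\le4n/L$, and a family $\mathcal G$ of $(n-1)$-subsets of $[p]$ with the following properties.

1. The family $\mathcal G$ contains all but a fraction $L\exp(-n/(32L^4))$ of the $(n-1)$-subsets.
2. With probability at least $0.99$, a standard Gaussian $m\times n$ matrix recovers $x_J$ for all $J\in\mathcal G$ simultaneously.

In particular, $\delta(x_J)\le4n/L+5\sqrt n$ for every $J\in\mathcal G$.

Proof. See Appendix D.

**Remark 2.** Take $L=\lfloor n^{1/5}\rfloor$. Then $O(n^{4/5})$ Gaussian measurements recover all but a vanishing fraction of the rays. For the same operator, (7) shows that recovering $\Sigma_2$ needs order $n$ measurements of any kind. The operator is extremely ill-conditioned, and we make no claim of stability to noise.

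## V. Conclusion

In general position, the cost of uniform $\ell_1$-analysis recovery is set by the number of non-zero coefficients, up to logarithms, however the operator is scaled. For typical cosupports, order $p-n$ measurements are still necessary below redundancy two. At high redundancy they need not be.

Three points remain open. We do not know whether the logarithm in (7) is needed at a fixed redundancy $p/n\ge2$. Theorem 1 does not cover $k=1$. Finally, Theorem 3 reaches $m=o(n)$ only as $p/n\to\infty$, and we do not know whether bounded redundancy can suffice.

## Appendix A: Proof of Theorem 1, Inequality (7)

We may assume that $A$ has rank $m$ and $k\le m<n$. Put $\ell=n-m$ and $\mathcal R=\operatorname{range}(A^T)$. Below, $M$ denotes an $\ell\times n$ matrix whose rows span $\operatorname{null}(A)$, so that $\operatorname{null}(M)=\mathcal R$.

**Proof sketch.**

1. General position and $k\ge2$ prevent any vector of $\Omega\operatorname{null}(A)$ from being very small on $n-1$ coordinates.
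2. Every facet of $Z$ meets $\mathcal R$. We cut a small piece from each facet next to $\mathcal R$ and compare the total volume with that of a tube around $\mathcal R$.
3. We choose the side lengths of the pieces to balance the rows. By the first step, they need only vary by a factor $n/(k-1)$.

**Lemma 1.** Suppose that $A$ recovers $\Sigma_k$ with $k\ge2$. Let $w\in\Omega\operatorname{null}(A)$, $|K|\ge k-1$ and $|J|\ge n-1$. Then

$$
\|w_K\|_1\le\frac{|K|}{k-1}\|w_J\|_1 .
$$

*Proof.* By averaging over subsets of $K$, we may assume $|K|=k-1$. Choose $J_0\subset J\setminus K$ of size $n-k$, and let $x_0$ be a ray with cosupport $J_0\cup K$. These $n-1$ rows are independent, so there is $y$ with

$$(\Omega y)_{J_0}=0,\qquad(\Omega y)_K=-w_K .$$

For small $t>0$, the signals $x_\pm=\pm x_0+ty$ belong to $\Sigma_k$. Their analysis coefficients have opposite signs outside $J_0\cup K$. Hence (3) gives

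$$
0\le\tfrac12\big(\Gamma_{x_+}(w)+\Gamma_{x_-}(w)\big)=\|w_{J_0}\|_1-\|w_K\|_1 .\qquad\square
$$

**Lemma 2.** Suppose that $A$ recovers every ray. Let $0<\tau\le b_j\le1$ for all $j$, and assume that

$$
\sum_{j\in J}b_j|\langle\xi,M\omega_j\rangle|\le R \tag{10}
$$

for every unit vector $\xi$ and every $J$ of size $n-1$. Then

$$
\sum_{|I|=\ell}|\det(b_jM\omega_j)_{j\in I}|\le\binom nm\Big(\frac2\tau\Big)^m\Big(\frac{2\pi eR^2}{\ell}\Big)^{\ell/2}. \tag{11}
$$

*Proof.* Put $Z'=\sum_jb_j[-\omega_j,\omega_j]$. Then $\tau Z\subset Z'\subset Z$, and the two zonotopes have the same facet normals.

Let $F$ be a facet of $Z$, with cosupport $J$. By (4), it contains a point $z=\Omega^Tu\in\mathcal R$. Choose signs $\sigma_j$ with $\sigma_ju_j\le0$. Then

$$
Q_F:=z+\sum_{j\in J}[0,\sigma_jb_j\omega_j]\subset F .
$$

The set $Q_F$ is a translate of $\frac12F'$, where $F'$ is the facet of $Z'$ with the same outer normal. Its affine hull is at least as far from the origin as that of $F'$. Therefore

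$$
\operatorname{vol}_n\operatorname{conv}(0,Q_F)\ge2^{1-n}\operatorname{vol}_n\operatorname{conv}(0,F').
$$

The pyramids $\operatorname{conv}(0,Q_F)$ have disjoint interiors, and the pyramids $\operatorname{conv}(0,F')$ tile $Z'$. Let $U$ be the union of the former. Applying (6) to $Z'$ gives

$$
\operatorname{vol}_n(U)\ge2^{1-n}\operatorname{vol}_n(Z')\ge2^{1-n}\binom nm^{-1}\tau^m\operatorname{vol}_m(Z\cap\mathcal R)\operatorname{vol}_\ell(MZ').
$$

On the other hand, $Mz=0$ and (10) imply $MU\subset R\,\mathbb B^\ell$. Since $U\subset Z$, Brunn's theorem gives

$$
\operatorname{vol}_n(U)\le\operatorname{vol}_m(Z\cap\mathcal R)\operatorname{vol}_\ell(R\,\mathbb B^\ell).
$$

Cancel $\operatorname{vol}_m(Z\cap\mathcal R)$, apply (5) to $MZ'$, and use $\operatorname{vol}_\ell(\mathbb B^\ell)\le(2\pi e/\ell)^{\ell/2}$. $\square$

The next lemma is a version of the leverage-reducing reweighting of Cohen et al. [17], which is related to Forster's transform [18]. We include a proof.

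**Lemma 3.** One can choose $M$ and weights $a_j\in(0,1]$, at least $n$ of which equal $1$, so that the vectors $\theta_j=a_jM\omega_j$ satisfy

$$
\sum_j\theta_j\theta_j^T=I,\qquad\|\theta_j\|_2^2\le\ell/r .
$$

*Proof.* Start with any admissible $M$, and put $v_j=M\omega_j$. For $t\in[0,\infty)^p$, define

$$
W(t)=\sum_je^{-t_j}v_jv_j^T,\qquad \Psi(t)=\ln\det W(t)+\frac\ell r\sum_jt_j .
$$

Any $n$ of the $v_j$ span $\mathbb R^\ell$. If $t_{(n)}$ is the $n$th smallest coordinate of $t$, it follows that $\ln\det W(t)\ge-\ell\,t_{(n)}-C_0$, with $C_0$ independent of $t$. Also $\sum_jt_j\ge(r+1)t_{(n)}$. Hence

$$\Psi(t)\ge\Big(\frac\ell r-\frac\ell{r+1}\Big)\sum_jt_j-C_0,$$

so $\Psi$ attains its minimum.

At a minimizer, put $a_j=e^{-t_j/2}$ and replace $M$ by $W(t)^{-1/2}M$. Then $\sum_j\theta_j\theta_j^T=I$. The optimality conditions read $\|\theta_j\|_2^2\le\ell/r$, with equality if $t_j>0$. These squared norms sum to $\ell$, so at most $r$ of the $t_j$ are positive. $\square$

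We now combine the lemmas. Take $M$ and $a_j$ from Lemma 3, and let $J_1$ consist of $n$ indices with $a_j=1$. Set

$$\tau=\frac{k-1}{n},\qquad b_j=\max\{a_j,\tau\}.$$

For a unit vector $\xi$, the vector $w=\Omega M^T\xi$ lies in $\Omega\operatorname{null}(A)$ and satisfies $\sum_ja_j^2w_j^2=1$. For $|J|=n-1$, Lemma 1 and the Cauchy–Schwarz inequality give

$$
\sum_{j\in J}b_j|w_j|\le\sum_{j\in J}a_j|w_j|+\tau\|w_J\|_1\le\sqrt n+\|w_{J_1}\|_1\le2\sqrt n .
$$

Thus (10) holds with $R=2\sqrt n$.

By the Cauchy–Binet formula, the squares of the determinants $\det(\theta_j)_{j\in I}$ sum to $1$. By Hadamard's inequality, each has modulus at most $(\ell/r)^{\ell/2}$. Since $b_j\ge a_j$, the left side of (11) is at least $(r/\ell)^{\ell/2}$. We obtain

$$
\Big(\frac r{8\pi en}\Big)^{(n-m)/2}\le\binom nm\Big(\frac{2n}{k-1}\Big)^m\le\Big(\frac{4n}k\Big)^{2m},
$$

where we used $\binom nm\le(en/m)^m$, $m\ge k$ and $k-1\ge k/2$. As $8\pi e<69$,

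$$
(n-m)\ln\frac r{69n}\le4m\ln\frac{4n}k . \tag{12}
$$

To use (12) at every redundancy, we restrict to a subspace. Let $m<\nu\le n$, and let $T$ be the null space of $n-\nu$ rows of $\Omega$. On $T$, the remaining rows form an $(r+\nu)\times\nu$ operator in general position. The restriction of $A$ to $T$ recovers the corresponding set $\Sigma_k$. So (12) holds with $\nu$ in place of $n$ and the same $r$.

Take $\nu=\min\{n,\lfloor r/200\rfloor\}$. If $r<200$ or $m\ge\nu$, then $m\ge q/400$ and (7) holds. Otherwise $\nu\ge q/400$, and

$$
\lambda:=\ln\frac r{69\nu}\ge\max\Big\{1,\ln\frac r{69n}\Big\}\ge c\ln(2+r/n).
$$

Since $\ln(4\nu/k)\le2\ln(2+q/k)$, inequality (12) yields

$$m\ge\frac{\nu\lambda}{\lambda+8\ln(2+q/k)} .$$

This proves (7). $\square$

## Appendix B: Proofs of Inequality (8) and Proposition 1

*Inequality (8).* We may assume $k\le m<n$. If $m>r+1$, the claim follows from $m\ge k$, so assume $m\le r+1$.

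Fix a set $I$ of size $n-m-1$. Choose $h\in\operatorname{null}(A)\setminus\{0\}$ so that $w=\Omega h$ vanishes on $I$. The polyhedral cone

$$
\{x:\ \langle\omega_j,x\rangle=0\text{ if }w_j=0,\quad w_j\langle\omega_j,x\rangle\le0\text{ for all }j\}
$$

contains $-h$ and contains no line. It therefore has an extreme ray $x$, whose cosupport $J\supset I$ has size $n-1$. On its support $S$, the signs of $\Omega x$ and $w$ are opposite. So (3) gives

$$0<\|w_S\|_1<\|w_{J\setminus I}\|_1 .$$

Let $S'$ index the $m$ smallest moduli among the $r+1$ entries of $w_S$. Apply Lemma 1 to the sets $J\setminus I$ and $I\cup S'$, which have sizes $m$ and $n-1$:

$$
\|w_{J\setminus I}\|_1\le\frac m{k-1}\|w_{S'}\|_1\le\frac{m^2}{(k-1)(r+1)}\|w_S\|_1 .
$$

Hence $m^2>(k-1)(r+1)$. $\square$

*Proposition 1.* Assume $m<n$, and choose $M$ with orthonormal rows. The vectors $M\omega_j$ form a Parseval frame with squared norms at most $n/p$. Lemma 2 applies with $b_j=\tau=1$ and $R=\sqrt n$. The Cauchy–Binet and Hadamard argument of Appendix A gives

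$$
(p/n)^{\ell/2}\le\binom nm2^m\Big(\frac{2\pi en}\ell\Big)^{\ell/2}\le3^n(2\pi e)^{n/2}.
$$

Taking logarithms gives $(n-m)\ln(p/n)\le6n$. $\square$

## Appendix C: Proof of Theorem 2

**Proof sketch.** Following Donoho [12], we identify recovered sign patterns with faces of a centrally symmetric polytope. Its dimension is $r+m$. We count its faces with the upper bound theorem for centrally symmetric spheres, due to Adin and Stanley (see [16]), and compare with the number of cosupports.

*Inequality (9).* Let $\Phi\in\mathbb R^{d\times p}$ have null space $\Omega\operatorname{null}(A)$, and denote its columns by $\phi_j$. By (3), the sign pattern of a recovered signal satisfies $\Gamma_x>0$ on the unit sphere of $\operatorname{null}(\Phi)$.

There are finitely many patterns, and these strict inequalities survive a small perturbation of $\Phi$. We may therefore assume that $\Phi$ is generic. Then $P=\operatorname{conv}\{\pm\phi_j\}$ is simplicial, since a hyperplane avoiding the origin contains at most $d$ of these points.

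For each recovered pattern, duality gives $u=\Phi^T\xi$ satisfying the first two conditions in (4). The hyperplane $\langle\xi,\cdot\rangle=1$ exposes the face of $P$ with the $s$ vertices $u_j\phi_j$, $j\in S$. Its negative is also a face. If $F_i$ counts the faces of $P$ with $i$ vertices, then

$$
2\rho_k(A)\binom ps\le F_s\le\binom dsF_d . \tag{13}
$$

No proper face of $P$ contains two opposite points. Thus the boundary of $P$ is a subcomplex of the $(d-1)$-skeleton of the $p$-dimensional cross-polytope. That skeleton has $2^i\binom pi$ faces with $i\le d$ vertices, so its $h$-vector consists of the first $d+1$ coefficients of $(1+t)^p(1-t)^{d-p}$. By Section II-D, for $0<t<1$,

$$
F_d=\sum_ih_i\le2\sum_{i\le d/2}h_i\le2\,t^{-d/2}(1+t)^p(1-t)^{d-p}.
$$

Choose $t$ with $4t/(1+t)^2=d/p$. The right side becomes $2^{d+1}\exp\big(\frac p2H(d/p)\big)$, and (13) gives (9).

*Statement 1.* Let $\gamma\le\epsilon/2$ be a small positive number depending only on $\epsilon$, and let $m\le\gamma r$. If $m<k$, then $\rho_k(A)=0$. Otherwise,

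$$
1/\gamma\le r\le s\le d\le(1+\gamma)s,\qquad s/p\le\tfrac12-\tfrac{\epsilon^2}4 .
$$

The function $H(t)/t$ is strictly decreasing and equals $2\ln2$ at $t=1/2$. So $E:=pH(s/p)$ satisfies

$$E\ge(2\ln2+\kappa)s,\qquad pH(d/p)\le(1+\gamma)E,$$

where $\kappa>0$ depends only on $\epsilon$. Insert the standard bounds $\binom ps\ge e^E/\sqrt{8s}$ and $\binom ds\le e^{dH(\gamma)}$ into (9):

$$
\ln\rho_k(A)\le(1+\gamma)\big(H(\gamma)+\ln2\big)s-\frac{1-\gamma}2(2\ln2+\kappa)s+\frac12\ln(8s).
$$

The coefficient of $s$ tends to $-\kappa/2$ as $\gamma\to0$, and $s\ge1/\gamma$. For small enough $\gamma$, we conclude that $\rho_k(A)\le e^{-\gamma r}$.

*Statement 2.* Put $m=\lfloor\gamma r\rfloor$ and $c_\epsilon=\gamma/32$. If $m<16$, then $2e^{-c_\epsilon r}>1$ and there is nothing to prove.

Otherwise, let $A$ be Gaussian with $m$ rows. By Section II-B, it recovers any fixed signal with $\delta(x)\le m/4$ with probability at least $1/2$. So the fraction of cosupports carrying such a signal is at most $2\,\mathbb E\rho_k(A)\le2e^{-\gamma r}$. Since $m/4\ge c_\epsilon r$, both statements hold with this $c_\epsilon$. $\square$

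## Appendix D: Proof of Theorem 3

**Proof sketch.** We split the rows into blocks of rapidly decreasing weight, an idea borrowed from [10]. Within a block, the coefficients of a typical ray change sign exactly at its zeros. We then add small alternating patterns, whose contributions to (2) cancel away from those zeros. As a result, each block forces one group of unmeasured variables to take the correct value.

*Step 1: The good cosupports.* Put

$$
B=\Big\lfloor \frac{n(L-3)}{L^2}\Big\rfloor,\qquad m=n-(L-1)B .
$$

Since $n\ge L^3$, we have $B\ge1$ and $m\le4n/L$.

Index the rows by pairs $(b,i)$ with $1\le b\le L$ and $1\le i\le Ln$. Divide each block $b$ into $n$ windows of $L$ consecutive indices, and let $g(i)$ be the window containing $i$. For an $(n-1)$-set $J$, call a window *marked* if $J$ contains one of its $L-2$ interior indices. Let $\mathcal G$ consist of the sets for which every block has at least $B$ marked windows.

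Let $J$ be uniform, and put $\alpha=(n-1)/p$. A window is unmarked with probability at most $(1-\alpha)^{L-2}$. The expected number of marked windows in a block is therefore at least

$$
n\Big((L-2)\alpha-\frac{L^2\alpha^2}2\Big)\ge B+\frac n{2L^2}-1\ge B+\frac n{4L^2}.
$$

Replacing one element of $J$ changes this number by at most one. Expose the elements of $J$ one at a time and apply Azuma's inequality. A union bound over the blocks gives

$$\mathbb P(J\notin\mathcal G)\le L\exp\big(-n/(32L^4)\big).$$

*Step 2: The operator.* Write $x=(y,z_1,\dots,z_{L-1})$ with $y\in\mathbb R^m$ and $z_b\in\mathbb R^B$, and put $z_L=0$. Let $V_b$ be the coordinate subspace of the variables $y,z_1,\dots,z_{b-1}$. Thus $\dim V_b=n-(L-b)B$.

Choose generic vectors $\psi_{b,l}\in V_b$ for $0\le l<n$. A subfamily of them is independent provided that, for each $b$, it has at most $\dim V_b$ members from the first $b$ blocks. Set

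$$\varphi_b(t)=\sum_{l<n}t^l\psi_{b,l}.$$

Choose $v_1,\dots,v_n\in\mathbb R^B$ such that any $B$ of them are independent. Let $\zeta_i=(-1)^i$ at the two ends of each window and $\zeta_i=2(-1)^i$ in its interior. Define the rows by

$$
\langle\omega_{b,i},x\rangle=\mu^b\Big(\langle\varphi_b(i\eta),x\rangle+\eta'\zeta_i\langle v_{g(i)},z_b\rangle\Big). \tag{14}
$$

We choose $\eta$, then $\eta'$, then $\mu$, each positive and sufficiently small. Since $\mathcal G$ is finite, one choice serves all $J\in\mathcal G$. General position is restored in Step 5.

*Step 3: The signs of a good ray.* Fix $J\in\mathcal G$. Let $J_b$ be its part in block $b$, and put $n_b=|J_b|$. Every $n_b$ is at least $B$, so

$$
n_1+\dots+n_b\le n-1-(L-b)B=\dim V_b-1 .
$$

Hence the $n-1$ vectors $\psi_{b,l}$ with $l<n_b$ are independent, and adding any one vector $\psi_{b,n_b}$ gives a basis. Their unit normal $x^0$ satisfies $\langle\psi_{b,n_b},x^0\rangle\ne0$ for all $b$.

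First take $\eta'=0$. The vectors $\varphi_b(j\eta)$, $j\in J_b$, span the same space as their divided differences of orders $0,\dots,n_b-1$. These converge to $\psi_{b,0},\dots,\psi_{b,n_b-1}$ as $\eta\to0$. So $\Omega_J$ has rank $n-1$ for small $\eta$, and its unit null vector $x_J$ can be chosen to converge to $x^0$.

For $i\notin J_b$, Newton's interpolation formula now gives

$$
\langle\varphi_b(i\eta),x_J\rangle=\big(\langle\psi_{b,n_b},x^0\rangle+o(1)\big)\,\eta^{n_b}\prod_{j\in J_b}(i-j).
$$

Fix $\eta$ so small that, for suitable signs $\sigma_b$,

$$
\operatorname{sgn}\langle\omega_{b,i},x_J\rangle=\sigma_b\operatorname{sgn}\prod_{j\in J_b}(i-j)\qquad\text{for all }b,i. \tag{15}
$$

The rank of $\Omega_J$ and the pattern (15) persist for small $\eta'>0$. They do not depend on $\mu$.

*Step 4: Recovery from $y$.* Consider one window, and extend the restriction of $\zeta$ to it by zero. For $t\in\mathbb R$,

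$$
t\zeta=\sum_it(-1)^i(e_i-e_{i+1}),
$$

where the sum runs over adjacent pairs in the window. The summands agree in sign wherever they overlap, so $\Gamma_{x_J}$ is additive over this sum. By (15), a pair contributes:

- zero, if neither index is in $J$;
- $|t|\pm t\ge0$, if exactly one index is in $J$;
- $2|t|$, if both indices are in $J$.

Suppose that an interior index is in $J$ and neither neighbor is. The neighbors have opposite signs in (15), so the two adjacent pairs together contribute $2|t|$. Consequently $\Gamma_{x_J}(t\zeta)\ge0$ for every window, and $\Gamma_{x_J}(t\zeta)\ge2|t|$ for a marked window.

Now let $h=(0,z_1,\dots,z_{L-1})$. The vectors $v_g$ of the marked windows in a block span $\mathbb R^B$. So the second term of (14), taken alone, contributes at least $\mu^bc_1\|z_b\|_2$ in block $b$. The first term depends only on $z_1,\dots,z_{b-1}$, and $\Gamma_{x_J}$ is 1-Lipschitz for the $\ell_1$ norm. Therefore

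$$
\Gamma_{x_J}(\Omega h)\ge\sum_{b=1}^L\mu^b\Big(c_1\|z_b\|_2-C_1\sum_{a<b}\|z_a\|_2\Big)\ge\sum_{b=1}^{L-1}\mu^b(c_1-C_1L\mu)\|z_b\|_2
$$

for $\mu\le1$, where $c_1,C_1>0$ do not depend on $\mu$ or $h$. For small $\mu$, this is positive for every $h\ne0$. By (3), the measurement $x\mapsto y$ recovers $x_J$.

*Step 5: General position and Gaussian measurements.* The rank of $\Omega_J$, the pattern (15) and the strict inequality (3) on the unit sphere all survive a small perturbation of $\Omega$. We may thus put $\Omega$ in general position. For the same reason, there is $\epsilon_0>0$ such that (3) holds for all $J\in\mathcal G$ on every subspace

$$\{(Xz,z):z\in\mathbb R^{n-m}\},\qquad\|X\|\le\epsilon_0 .$$

Finally, multiply the first $m$ columns of $\Omega$ by $\tau>0$. This preserves general position and the sign patterns of the rays. Write a Gaussian matrix as $A=[A_1\ A_2]$ with $A_1$ square. The image of $\operatorname{null}(A)$ under the new operator equals the image of

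$$\{(-\tau A_1^{-1}A_2z,\ z):z\in\mathbb R^{n-m}\}$$

under the old one. For small $\tau$, we have $\tau\|A_1^{-1}A_2\|\le\epsilon_0$ with probability at least $0.99$. On this event, $A$ recovers every $x_J$ with $J\in\mathcal G$.

The second fact in Section II-B, with failure level $1/2$, then gives $\delta(x_J)\le m+\sqrt{8n\ln8}\le4n/L+5\sqrt n$. $\square$
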